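\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mA}{\mathsf{A}}
\newcommand{\mB}{\mathsf{B}}

\begin{document}

\begin{center}
{\large\bf Selecting an equilibrium through new actions:\\ how many does one player need?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A player who acquires one new action can make a chosen pure equilibrium of a coordination game the only Nash equilibrium. We ask how many new actions this player needs when the chosen equilibrium is mixed and the opponent acquires none. Consider a regular equilibrium of index $+1$ of a bimatrix game, in which each player uses $k$ actions. We show that $k$ new actions suffice to make it the only Nash equilibrium, whatever the size of the game. The new actions are not used in equilibrium.

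This number cannot be lowered. For every $k$ there is an open set of games with such an equilibrium in which any $k-1$ new actions for that player leave another equilibrium.
\end{abstract}

\section{Introduction}\label{sec:intro}

Coordination games offer their players too many equilibria. Two familiar examples are in Table~\ref{tb:games}. The Battle of the Sexes has two pure equilibria and a mixed one. In the Meeting game the players wish to choose the same of three places, and there are seven equilibria, one for each non-empty set of places.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|}
 & $B_1$ & $B_2$ \\ \hline
$A_1$ & $2,1$ & $0,0$ \\ \hline
$A_2$ & $0,0$ & $1,2$ \\ \hline
\end{tabular}
\hspace{2cm}
\begin{tabular}{c|c|c|c|}
 & $B_1$ & $B_2$ & $B_3$ \\ \hline
$A_1$ & $1,1$ & $0,0$ & $0,0$ \\ \hline
$A_2$ & $0,0$ & $1,1$ & $0,0$ \\ \hline
$A_3$ & $0,0$ & $0,0$ & $1,1$ \\ \hline
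\end{tabular}
\caption{The Battle of the Sexes (left) and the Meeting game (right). Player $A$ chooses the row and receives the first payoff.\label{tb:games}}
\end{table}

Castro \cite{Castro} shows that, in a $2\times2$ coordination game, a third action for player $B$ alone can leave that player's favourite as the only equilibrium. Replicator dynamics then converge to it from every interior initial condition, so the third action ends up unused. But how many new actions does player $B$ need in a larger game, or for an equilibrium that is mixed? We show that the price is one new action for each action that the equilibrium uses, provided the equilibrium is regular and has index $+1$. In some games no smaller number will do.

It is known which equilibria can be made unique in this way. Following Myerson \cite{Myerson}, Hofbauer \cite{Hofbauer} conjectured that, in generic games, they are those of index $+1$ in the sense of Shapley \cite{Shapley}. Von Schemde \cite{Schemde} and von Schemde and von Stengel \cite{SS} prove this for nondegenerate bimatrix games, with new actions for one player only. The construction in \cite{SS} uses successive layers of new actions, whose total number is linear in the size of the game. Govindan {\em et al.} \cite{GLP} prove the conjecture for any number of players, all of whom may receive new actions. To our knowledge, the least number of new actions that one player needs has not been determined.

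\bigbreak

The present article determines this number in the worst case. Suppose that a regular equilibrium of index $+1$ of a bimatrix game uses $k$ actions of each player. Theorem~\ref{th:upper} shows that $k$ new actions for player $B$ make it unique, however many other actions and equilibria the game has. Theorem~\ref{th:lower} gives, for every $k$, an open set of games in which $k-1$ are too few. The single new action of \cite{Castro} is the case $k=1$. Both theorems concern the set of Nash equilibria, and we make no claim that a learning process converges.

We take from \cite{SS} the idea of surrounding the equilibrium by new actions that become best replies as soon as player $A$ strays from it. It takes $k$ actions just to do this once, so we can afford only one layer. That layer must create no equilibrium where it meets the old actions, and none where player $A$ abandons some action. The main work is to meet both requirements with the same $k$ actions. For the second we use the pivoting step of Lemke and Howson \cite{LH}.

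Section~\ref{sec:modification} describes the modified game and the two requirements. Section~\ref{sec:selection} proves the theorems and illustrates them, and Section~\ref{sec:conclusion} concludes. Two calculations are left to the appendices.

\section{A modification of a bimatrix game}\label{sec:modification}

Consider a bimatrix game in which player $A$ chooses a row and player $B$ a column. A {\em new action} is an additional column, with arbitrary payoffs for both players. We say that some new actions {\em select} a Nash equilibrium $(p,q)$ of the original game if $(p,q)$, with probability zero on the new actions, is the only Nash equilibrium of the modified game.

Add a constant to the original payoffs so that they are positive. Let $\mA$ and $\mB$ be the payoff matrices of the two players, restricted to the rows used by $p$ and the columns used by $q$. The equilibrium is {\em regular} if every unused action is a strictly inferior reply and $\mA$ and $\mB$ are square and invertible. Their common size $k$ is the {\em support size}, and the {\em index} is
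\begin{equation}\label{eq:index}
(-1)^{k+1}\operatorname{sign}(\det\mA\,\det\mB).
\end{equation}
In a nondegenerate game every equilibrium is regular. See von Stengel \cite{Stengel} for these notions.

The rows that $p$ does not use cost nothing.

\begin{lemma}\label{lem:rows}
Let $(p,q)$ be regular and delete the rows not used by $p$. If $r\geq1$ new actions select $(p,q)$ in the remaining game, then $r$ new actions select it in the whole game.
\end{lemma}

\begin{proof}
In each deleted row let every new action pay $-K$ to player $A$ and $K$ to player $B$. Then $(p,q)$ is still an equilibrium. Suppose that there is another one, $(x,y)$, along a sequence $K\to\infty$. It uses a deleted row, since otherwise it would be an equilibrium of the smaller modified game.

That row is a best reply, so $y$ gives total probability $O(1/K)$ to the new actions. Hence some old column is a best reply, so $x$ gives total probability $O(1/K)$ to the deleted rows. These rows contribute a non-negative amount to the payoff of player $B$ from each new action. Every limit of $(x,y)$ is therefore an equilibrium of the smaller modified game, and so $(x,y)\to(p,q)$. But the deleted rows are strictly inferior against $q$, and the new actions contribute negatively to their payoffs. For large $K$ none of them is a best reply to $y$, a contradiction.
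\end{proof}

For the rest of this section $(p,q)$ is regular, the game has exactly $k\geq2$ rows, and $q$ uses columns $1,\dots,k$. There may be any number of other columns. Put $d=k-1$, write $\one=(1,\dots,1)$, and let
$$
T=\Big\{u\in\R^k:\ \sum_i u_i=0\Big\},\qquad V=\R^k/\R\one .
$$
A strategy of player $A$ is $x=p+u$ with $u\in T$. The space $V$ is the dual of $T$: for $h\in V$ we write $h(u)=\sum_i h_iu_i$, using any representative of $h$. Let $e_i\in V$ be the class of the $i$th unit vector, so that $\sum_ie_i=0$. Put $U_i=e_i/p_i$, that is, $U_i(u)=u_i/p_i$.

We call $k$ vectors a {\em frame} if they span $V$ and satisfy a linear relation with positive coefficients. The relation is then unique up to scale, and any $d$ of the vectors form a basis. For $u\neq0$, some vector of a frame is positive at $u$. A family of vectors is {\em pointed} if no non-trivial combination with non-negative coefficients vanishes.

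The {\em pull} of a column is the class in $V$ of its vector of payoffs to player $A$. Denote the pull of column $j$ by $a_j$. If $x$ is a best reply to $y$ then
\begin{equation}\label{eq:balance}
\sum_j y_ja_j+\sum_{i:\,x_i=0}z_ie_i=0,
\end{equation}
where $z_i\geq0$ is the loss from using row $i$. In particular $\sum_jq_ja_j=0$. Since $\mA$ is invertible, $a_1,\dots,a_k$ is a frame.

Subtract $(\mB q)_i$ from all payoffs of player $B$ in row $i$. This changes no equilibrium, and it can be undone once the new actions have been added. Column $j\leq k$ now pays $b_j(u)$ against $p+u$, where $b_j\in V$ is the class of the $j$th column of $\mB$ minus $\mB q$. The other columns pay less than zero against $p$. We have $\sum_jq_jb_j=0$. If all $b_j(u)$ vanish then $\mB^{\top}u$ is a multiple of $\mB^{\top}p$, which forces $u=0$. Hence $b_1,\dots,b_k$ is also a frame.

For $u\neq0$ define
$$
I(u)=\{i:\ U_i(u)\text{ is minimal}\},\qquad
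J(u)=\{j\leq k:\ b_j(u)\text{ is maximal}\}.
$$
Along the ray from $p$ in the direction $u$, the best replies near $p$ are those in $J(u)$. The rows in $I(u)$ are those that have probability zero when the ray reaches the boundary of the simplex.

\subsection{Equilibria on the boundary and near $p$}

The next lemma states the two requirements mentioned in the introduction.

\begin{lemma}\label{lem:layer}
Let $c_1,\dots,c_k$ and $h_1,\dots,h_k$ be frames with $\sum_lh_l=0$, and let $\sigma_1,\dots,\sigma_k>0$. Suppose that for every $u\neq0$ both of the following families are pointed:
\begin{align}
&\{e_i:\ i\in I(u)\}\cup\{c_l:\ h_l(u)\text{ is maximal}\},\label{eq:outer}\\
&\{a_j:\ j\in J(u)\}\cup\{c_l:\ h_l(u)/\sigma_l\text{ is maximal}\}.\label{eq:inner}
\end{align}
Let new action $l$ have pull $c_l$ and pay $Kh_l(u)-\sigma_l$ to player $B$ against $p+u$. For large $K$ these $k$ new actions select $(p,q)$.
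\end{lemma}

\begin{proof}
The new actions pay less than zero against $p$, so $(p,q)$ remains an equilibrium. Suppose that there is another one, $(p+u,y)$, along a sequence $K\to\infty$. We may assume that the supports are constant along the sequence.

Suppose first that $y$ uses an old column. Then $Kh_l(u)-\sigma_l\leq C|u|$ for all $l$, with $C$ independent of $K$. Since $\max_lh_l(u)$ is at least a fixed positive multiple of $|u|$, we obtain $u=O(1/K)$. Thus $p+u$ is interior and the old columns used are among the first $k$. If $y$ uses no new action, then \eqref{eq:balance} gives $y=q$. All $b_j(u)$ are then equal, so $u=0$, which we have excluded.

So $y$ also uses a new action. Pass to a subsequence along which $Ku\to w$. Player $B$'s equilibrium payoff tends to zero, so $h_l(w)\leq\sigma_l$ for all $l$, with equality for the new actions used. In particular $w\neq0$, and the old columns used belong to $J(w)$. By \eqref{eq:balance}, the family \eqref{eq:inner} is not pointed at $w$, a contradiction.

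Suppose now that $y$ uses only new actions. If $p+u$ is interior, \eqref{eq:balance} shows that $y$ uses all of them. Their common payoff equals their average payoff $-\sum_l\sigma_l/k$. This is negative, whereas $\max_jb_j(u)\geq0$, a contradiction. If $p+u$ is on the boundary, pass to a subsequence along which $u\to w$. Then $w\neq0$, the unused rows belong to $I(w)$, and the actions used by $y$ maximise $h_l(w)$. So \eqref{eq:outer} is not pointed at $w$, again a contradiction.
\end{proof}

To obtain \eqref{eq:outer} we exchange the vectors $e_t$ for the vectors $c_t$ one at a time. Choose weights $\theta_{ti}>0$ with $\sum_{i>t}\theta_{ti}=1$ and put
\begin{equation}\label{eq:f}
f_t=U_t-\sum_{i>t}\theta_{ti}U_i,\qquad t=1,\dots,d.
\end{equation}
These vectors form a basis of $V$, since they all vanish at $u$ only if all $U_i(u)$ are equal, that is, only if $u=0$. We say that $m_1,\dots,m_d$ is {\em adapted} if each $m_t$ is a positive multiple of $f_t$ plus a combination of $f_1,\dots,f_{t-1}$.

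\begin{lemma}\label{lem:outer}
Suppose that $S_t=(c_1,\dots,c_t,e_{t+1},\dots,e_k)$ is a frame for $t=1,\dots,k$, and that $m_1,\dots,m_d$ is adapted. Put
\begin{equation}\label{eq:h}
h_1=-\sum_{t=1}^d\varepsilon^tm_t,\qquad h_{t+1}=\varepsilon^tm_t\quad(t=1,\dots,d).
\end{equation}
For all small $\varepsilon>0$, the family \eqref{eq:outer} is pointed for every $u\neq0$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:boundary}.
\end{proof}

To obtain \eqref{eq:inner} we look for a linear function that is positive on the whole family. A linear map $M:V\to V$ is a {\em certificate} if
$$
(Ma_j)(u)>0\qquad\text{for all }u\neq0\text{ and }j\in J(u).
$$
Consider the simplex $\Sigma=\{u\in T:\ h_l(u)\leq\sigma_l\text{ for all }l\}$. The ratio $h_l(u)/\sigma_l$ is maximal exactly when the ray through $u$ meets the facet $h_l=\sigma_l$. Hence \eqref{eq:inner} is pointed for every $u\neq0$ provided that, for some certificate $M$ and every $l$,
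\begin{equation}\label{eq:facets}
Mc_l\text{ is positive on the facet }h_l=\sigma_l\text{ of }\Sigma .
\end{equation}

\begin{lemma}\label{lem:certificates}
The certificates form a non-empty open set. The index of $(p,q)$ equals $\operatorname{sign}\det(-M)$ for every certificate $M$. If $k\geq3$, at least one of the following holds.
\begin{itemize}
\item[(i)] There are a certificate $M$, a row $i$ and $\omega\in T$ such that $U_i(\omega)=\max_jU_j(\omega)$ and $(Me_i)(\omega)<0$.
\item[(ii)] After renumbering the columns, there is a sign $s$ such that each $a_j$, $j\leq k$, is a positive multiple of $se_j$, and $J(u)$ is the set of $j$ that maximise $sU_j(u)$. The index is then $(-1)^{k-1}$.
\end{itemize}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:certificates}.
\end{proof}

\section{Selecting an equilibrium}\label{sec:selection}

We return to a game with any number of rows and columns. In a nondegenerate game, an equilibrium of index $-1$ cannot be selected by any number of new actions \cite{SS}. We therefore impose the following condition.

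\paragraph{Assumption (A)}
\begin{itemize}
\item[(A1)] The equilibrium $(p,q)$ is regular, with support size $k$.
\item[(A2)] Its index is $+1$.
\end{itemize}
Every strict equilibrium satisfies Assumption (A) with $k=1$.

\begin{theorem}\label{th:upper}
Suppose that Assumption (A) holds. Then there are $k$ new actions for player $B$ that select $(p,q)$. They are strictly inferior replies to $p$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:rows} we may assume that there are exactly $k$ rows. If $k=1$ the equilibrium is then already unique, and any strictly inferior new action will do. For $k\geq2$ we verify the hypotheses of Lemma~\ref{lem:layer}.

If $k=2$, take $c_l=e_l$, $h_l=-e_l$ and $\sigma_l=1$. The family \eqref{eq:outer} consists of two copies of the same $e_l$, so it is pointed. By (A2) a certificate is multiplication by a negative number, so \eqref{eq:facets} holds.

Let $k\geq3$. We treat case (i) of Lemma~\ref{lem:certificates} in five steps, and case (ii) afterwards. When $k=3$, the instructions for indices between $3$ and $d$ are void.

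\medskip\noindent{\em Step 1: the basis $f_t$.}
Perturb $\omega$ so that the numbers $U_j(\omega)$ are distinct, keeping both properties in (i). Number the rows so that $U_k(\omega)$ is the largest of these numbers and $U_d(\omega)$ the smallest. For $t<d$ the number $U_t(\omega)$ lies strictly between these two, so we can choose the weights in \eqref{eq:f} to make $f_t(\omega)=0$. Thus
\begin{equation}\label{eq:omega}
f_1(\omega)=\dots=f_{d-1}(\omega)=0,\qquad f_d(\omega)<0,\qquad (Me_k)(\omega)<0 .
\end{equation}

\medskip\noindent{\em Step 2: the pulls.}
For $3\leq t\leq d$ consider the subspaces
$$
Z_t=\{u\in T:\ f_1(u)=\dots=f_{t-2}(u)=0\},\qquad
E_t=\operatorname{span}(e_2,e_{t+1},\dots,e_k).
$$
Both have dimension $k-t+1$. The determinant of the pairing $(u,a)\mapsto(Ma)(u)$ on $Z_t\times E_t$ is a non-zero polynomial in $M$. Perturb $M$ so that none of these determinants vanishes, while $M$ remains a certificate satisfying \eqref{eq:omega}. There is then $c_t\in e_t+E_t$ such that $Mc_t$ agrees with $f_{t-1}$ on $Z_t$. Put
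$$
m_1=f_1,\qquad m_{t-1}=Mc_t\quad(3\leq t\leq d).
$$
Each $m_t$ with $t<d$ is $f_t$ plus a combination of $f_1,\dots,f_{t-1}$. In particular it vanishes at $\omega$.

Next let $c_2=e_2-\lambda e_k$, with $\lambda$ so large that $(Mc_2)(\omega)>0$. This is possible by \eqref{eq:omega}.

List the basis $e_2,\dots,e_k$ of $V$ in the order
\begin{equation}\label{eq:order}
e_k,\ e_2,\ e_d,\ e_{d-1},\ \dots,\ e_3 .
\end{equation}
For $k=3$ the list is $e_3,e_2$. Each $c_t$ with $2\leq t\leq d$ is $e_t$ plus a combination of vectors that come earlier in the list. Let $g$ have coordinates $1,\eta,\eta^2,\dots,\eta^{d-1}$ in the basis \eqref{eq:order}, and put $c_1=-g$. Replacing any of $e_2,\dots,e_d$ by the corresponding $c_t$ is a triangular change of basis with unit diagonal. Solving from the last coordinate backwards shows that it multiplies each coordinate of $g$ by $1+O(\eta)$. For small $\eta>0$ all these coordinates are positive, so $S_1,\dots,S_d$ are frames. Since $c_1\to-e_k$ as $\eta\to0$, we may also assume that $(Mc_1)(\omega)>0$.

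Finally, for a number $\Lambda>0$ to be fixed in Step 3, put
$$
c_k=-c_1-c_2-\Lambda\sum_{t=3}^dc_t,\qquad m_d=Mc_k .
$$
As $c_1,\dots,c_d$ is a basis, $S_k$ is a frame. Applying $M$ gives
\begin{equation}\label{eq:relation}
Mc_1+Mc_2+\Lambda\sum_{t=2}^{d-1}m_t+m_d=0 .
\end{equation}
Hence $m_d(\omega)<0$, and \eqref{eq:omega} shows that $m_d$ has a positive coefficient on $f_d$. So $m_1,\dots,m_d$ is adapted.

\medskip\noindent{\em Step 3: the choice of $\Lambda$ and $\varepsilon$.}
We define $v_2,\dots,v_k\in T$ such that $m_{l-1}(v_l)<0$ and all the other $m_t$ vanish at $v_l$. Take $v_k=\omega$. For $3\leq l\leq d$ choose $w_l$, independently of $\Lambda$, with $m_{l-1}(w_l)=-1$ and $m_t(w_l)=0$ for the other $t<d$. Let $v_l=w_l+s_l\omega$, where $s_l$ is determined by $m_d(v_l)=0$. By \eqref{eq:relation},
$$
(Mc_1+Mc_2)(v_l)=\Lambda,
$$
so $s_l\to+\infty$ as $\Lambda\to\infty$. Both $Mc_1$ and $Mc_2$ are positive at $\omega$. We can therefore fix $\Lambda$ so that
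\begin{equation}\label{eq:edges}
(Mc_1)(v_l)>0\quad\text{and}\quad(Mc_2)(v_l)>0\qquad(3\leq l\leq k).
\end{equation}
Let $v_2$ be given by $m_1(v_2)=-1$ and $m_t(v_2)=0$ for $t\geq2$.

Define $h_1,\dots,h_k$ by \eqref{eq:h}, with $\varepsilon$ small enough for Lemma~\ref{lem:outer}. They form a frame with sum zero, and \eqref{eq:outer} is pointed. It remains to obtain \eqref{eq:facets}.

\medskip\noindent{\em Step 4: the use of the index.}
We claim that
\begin{equation}\label{eq:sign}
(Mc_1)(v_2)=-(Mc_2)(v_2)>0 .
\end{equation}
The equality follows from \eqref{eq:relation}. For the inequality, call a basis $g_1,\dots,g_d$ of $V$ positive if $\det(g_1,\dots,g_d,\one)>0$. This does not depend on the representatives in $\R^k$.

The representatives of the $f_t$ given by \eqref{eq:f} span the hyperplane $p^\perp$, and $\one$ lies on the same side of it as the $k$th unit vector. Together with that unit vector they form a triangular matrix with positive diagonal. So $(f_1,\dots,f_d)$ is positive, and hence so is $(m_1,\dots,m_d)$.

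By Step 2, $c_k$ is a positive multiple of $e_k$ plus a combination of $c_2,\dots,c_d$. Triangularity then shows that $(c_2,\dots,c_k)$ has the orientation of $(e_2,\dots,e_k)$. The basis $(-e_2,\dots,-e_k)$ is positive because $\sum_ie_i=0$. By (A2) and Lemma~\ref{lem:certificates}, $\det(-M)>0$. Therefore
$$
(Mc_2,Mc_3,\dots,Mc_k)=(Mc_2,m_2,\dots,m_d)
$$
is positive too. It follows that $Mc_2$ has a positive coefficient on $m_1$ in the basis $m_1,\dots,m_d$. This gives $(Mc_2)(v_2)<0$, as claimed.

\medskip\noindent{\em Step 5: the numbers $\sigma_l$.}
Put $o=-v_2-\delta\sum_{l\geq3}v_l$. By \eqref{eq:sign} we can choose $\delta>0$ so that $(Mc_2)(o)>0$. For $l\geq2$ let $\sigma_l=h_l(o)$, which is positive. For any $\sigma_1>0$, the point $o$ is the vertex of $\Sigma$ opposite the first facet, and the edges leaving it have directions $v_2,\dots,v_k$. We check \eqref{eq:facets} one facet at a time.
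\begin{itemize}
\item For $l\geq3$, $Mc_l$ is a positive multiple of $h_l$, so it is positive on facet $l$.
\item Each point of the second facet is $o$ plus a non-negative combination of $v_3,\dots,v_k$. By \eqref{eq:edges}, $Mc_2$ is positive there.
\item The vertices of the first facet are $o+t_lv_l$ for $2\leq l\leq k$, and $t_l\to\infty$ as $\sigma_1\to\infty$. By \eqref{eq:edges} and \eqref{eq:sign}, $Mc_1$ is positive at all of them when $\sigma_1$ is large.
\end{itemize}
This completes case (i).

\medskip\noindent{\em Case (ii).}
By (A2), $k$ is odd. Define $S:\R^k\to\R^k$ by $(Sz)_l=z_{l+1}-z_{l-1}$, with indices modulo $k$. This matrix is skew-symmetric and, since $k$ is odd, its kernel is $\R\one$. Take all $\sigma_l=1$. Given $u\neq0$, write $U=(U_1(u),\dots,U_k(u))$, a non-constant vector, and let $L$ be the set of $l$ that maximise $h_l(u)$.

If $s=+1$, take the frames $c_l=e_l$ and $h_l=U_{l+1}-U_{l-1}$. If \eqref{eq:outer} or \eqref{eq:inner} is not pointed, then $L\cup I(u)$ or $L\cup J(u)$ contains every index. Accordingly put $z=U-(\min U)\one$ or $z=(\max U)\one-U$. This vector is non-negative, non-zero and supported in $L$. Hence $z^{\top}SU=(\max_lh_l(u))\sum_lz_l>0$. But $z^{\top}SU=\pm z^{\top}Sz=0$, a contradiction.

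If $s=-1$, take the frames $c_l=e_{l-1}-e_{l+1}$ and $h_l=U_l-\frac1k\sum_iU_i$. Now $J(u)=I(u)$, and this set is disjoint from $L$. A non-negative relation in \eqref{eq:outer} or \eqref{eq:inner} has the form
$$
Sy\pm z=\gamma\one,
$$
with $y\geq0$ supported in $L$ and $z\geq0$ supported in $I(u)$. Multiplying by $y^{\top}$ gives $\gamma\sum_ly_l=0$. If $y\neq0$, then $\gamma=0$, and summing the coordinates gives $z=0$. Then $y$ is constant, although it vanishes on $I(u)$, a contradiction. So $y=0$. Now $z$ is constant and vanishes on $L$, so $z=0$. Both families are pointed.
\end{proof}

Jansen \cite{Jansen} shows that the bimatrix games of a given size with a unique equilibrium form an open set. The new actions are strictly inferior replies to $p$, so $(p,q)$ remains an equilibrium when their payoffs are perturbed. Theorem~\ref{th:upper} therefore holds for an open set of payoffs of the new actions.

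The next result shows that all $k$ of them may be needed.

\begin{theorem}\label{th:lower}
For every $k\geq1$ there is a non-empty open set of bimatrix games, each with an equilibrium that satisfies Assumption (A) with support size $k$ and cannot be selected by fewer than $k$ new actions for player $B$. For $k\geq2$ the games have $k$ rows and $k(k+1)$ columns.
\end{theorem}

\begin{proof}
For $k=1$ take the $2\times2$ games with two strict equilibria. Let $k\geq2$. Index the columns by pairs $(s,i)$ with $0\leq s\leq k$ and $1\leq i\leq k$, and call $s$ the level of the column. Against $x$, column $(s,i)$ pays player $B$
$$
(s+1)(1-kx_i)-\frac{s(s+1)}{2(k+1)} .
$$
Column $(0,i)$ pays player $A$ one in row $i$. For $s\geq1$, column $(s,i)$ pays player $A$ one in row $s$. All other payoffs of player $A$ are zero.

Put $\rho(x)=\max_i(1-kx_i)$. This is zero at the uniform strategy, and it is less than one exactly in the interior of the simplex. The best payoff at level $s$ exceeds the best payoff at level $s-1$ by $\rho(x)-s/(k+1)$. For $1\leq s\leq k$ let $\rho_s=(s+\frac12)/(k+1)<1$. The following hold, with a margin of $1/(2k+2)$ in (a) and (b) and of $1/k$ in (c).
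\begin{itemize}
\item[(a)] If $\rho(x)\leq\rho_s$, some column of level $s$ pays player $B$ more than every column of higher level.
\item[(b)] If $\rho(x)\geq\rho_s$, some column of level $s$ pays player $B$ more than every column of lower level.
\item[(c)] If $u\in T$ and $\max_i|u_i|=1$, there is a level $s\geq1$ all of whose pulls are positive at $u$.
\end{itemize}

The uniform strategy of player $A$ and the uniform strategy on level $0$ form a regular equilibrium. Its payoff matrices are $\mathrm{Id}$ and $-k\,\mathrm{Id}$, up to a constant added to all entries, so \eqref{eq:index} gives index $+1$. Every sufficiently close game satisfies (a), (b) and (c), and has an equilibrium $(p,q)$ with the same supports that satisfies Assumption (A) and $\rho(p)<\rho_1$. Fix such a game and add $r\leq k-1$ new actions. We show that the modified game has an equilibrium $(x,y)$ with $\rho(x)\geq\rho_1$.

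This conclusion is preserved under limits of games. Since $\dim V=k-1$, we may therefore assume that the pulls of the new actions are linearly independent. There is then a non-zero $u\in T$ at which they are all positive. By (c), so are all the pulls of some level $s\geq1$.

Delete the levels below $s$, and let $(x,y)$ be any Nash equilibrium of what remains of the modified game. Suppose that $\rho(x)\leq\rho_s$. By (a), $y$ uses only new actions and columns of level $s$, so its average pull is positive at $u$. But $x$ is interior, so the average pull is zero by \eqref{eq:balance}. Hence $\rho(x)>\rho_s\geq\rho_1$. By (b) the deleted columns are inferior replies to $x$, and $(x,y)$ is an equilibrium of the whole modified game.
\end{proof}

\subsection{Illustrative examples}

We return to the games of Table~\ref{tb:games}.

\paragraph{Battle of the Sexes:}
The mixed equilibrium has index $-1$ and cannot be selected. Each pure equilibrium has $k=1$. To select $(A_2,B_2)$, add a column with payoffs $(0,2)$ in the first row and $(1,0)$ in the second, as in \cite{Castro}. A mixture of this column and $B_2$ strictly dominates $B_1$. Once $B_1$ is removed, $A_2$ strictly dominates $A_1$, and the best reply to $A_2$ is $B_2$.

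\paragraph{Meeting game:}
The equilibrium in which both players choose uniformly has $k=3$ and index $+1$. It falls under case (ii) of Lemma~\ref{lem:certificates}, and the construction gives new actions of the form shown in Table~\ref{tb:meeting}. A cyclic modification of this game by three columns is already known; see Hofbauer \cite{Hofbauer} and Govindan {\em et al.} \cite{GLP}. Our treatment of case (ii) extends that idea to every odd $k$.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c||c|c|c|}
 & $B_1$ & $B_2$ & $B_3$ & $N_1$ & $N_2$ & $N_3$\\ \hline
$A_1$ & $1,1$ & $0,0$ & $0,0$ & $1,0$ & $0,-2$ & $0,2$\\ \hline
$A_2$ & $0,0$ & $1,1$ & $0,0$ & $0,2$ & $1,0$ & $0,-2$\\ \hline
$A_3$ & $0,0$ & $0,0$ & $1,1$ & $0,-2$ & $0,2$ & $1,0$\\ \hline
\end{tabular}
\caption{Three new actions that select the uniform equilibrium of the Meeting game.\label{tb:meeting}}
\end{table}

Uniqueness can be checked directly here. Let $v>0$ be the payoff of player $B$ in an equilibrium. Row $l$ is used only if $B_l$ or $N_l$ is used, so only if $x_l=v$ or $2(x_{l+1}-x_{l-1})=v$. By cyclic symmetry suppose that $x_1$ is the largest coordinate. If $x_2=0$ then $x_1=v$, but $N_3$ pays $2v$. So $x_2>0$, which forces $x_1=x_2=v$. If $x_3=0$ then $N_1$ pays $2v$. So $x_3>0$, which forces $x_3=v$. Thus $x$ is uniform, the new actions are inferior, and $y$ is uniform on the old ones.

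\section{Concluding remarks}\label{sec:conclusion}

We have counted the new actions that one player needs in order to make a regular equilibrium of index $+1$ unique in a bimatrix game. In the worst case the count is exactly the support size. The size of the game and the number of competing equilibria do not enter it.

The lower bound has a simple reading. Fewer than $k$ new actions, in general position, all pull the opponent towards one side of some hyperplane. If enough old actions pull the same way, an equilibrium survives far from the chosen one. The upper bound says that, once there are enough new actions to pull in every direction, the index is the only obstacle.

For a strict equilibrium of a $2\times2$ coordination game, Castro \cite{Castro} also obtains convergence of replicator dynamics. Theorem~\ref{th:upper} makes no such claim, and a mixed equilibrium is never asymptotically stable under these dynamics \cite{Flokas}. It does settle what the players can learn. If an interior trajectory or its time average converges, the limit is a Nash equilibrium \cite{HSV}, and in the modified game this can only be $(p,q)$.

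Our construction uses payoffs of very different magnitudes. How the count changes when the payoffs of the new actions must stay within the range of the original ones is a question that we leave open.

\appendix

\section{Equilibria on the boundary}\label{app:boundary}

We prove Lemma~\ref{lem:outer}. The family \eqref{eq:outer} depends only on the ray through $u$. Put $X_i=U_i(u)-\min_jU_j(u)$ and scale $u$ so that $\sum_iX_i=1$. The vectors $u$ normalised in this way form a compact set, and
$$
I(u)=\{i:\ X_i=0\},\qquad f_t(u)=X_t-\sum_{i>t}\theta_{ti}X_i .
$$
We use the following observation twice:
\begin{equation}\label{eq:average}
f_1(u)=\dots=f_{t-1}(u)=0\ \Longrightarrow\
(X_t,\dots,X_k)\neq0\ \text{ and }\ X_1,\dots,X_{t-1}>0 .
\end{equation}
Indeed, each of $X_{t-1},\dots,X_1$ is then an average of all later coordinates, with positive weights.

Let $L$ be the set of $l$ that maximise $h_l(u)$, let $v$ be the maximum, and let $\tau=\max L$. Since the $h_l$ form a frame with sum zero, $v>0$ and $|h_l(u)|\leq dv$ for all $l$. We claim that two properties hold for all $u$ when $\varepsilon$ is small.

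\paragraph{$\bullet$ $I(u)\subset\{\tau,\dots,k\}$.}
Suppose that this fails along a sequence $\varepsilon\to0$. We may assume that $\tau\geq2$ is fixed, that $X_i=0$ for a fixed $i<\tau$, and that $u\to u^*$. Put $t=\tau-1$. Then $v=\varepsilon^tm_t(u)$, so $m_t(u^*)\geq0$. For $s<t$ we have $\varepsilon^s|m_s(u)|\leq dv=O(\varepsilon^t)$, so $m_s(u^*)=0$. Since the basis is adapted,
$$
f_1(u^*)=\dots=f_{t-1}(u^*)=0,\qquad f_t(u^*)\geq0 .
$$
By \eqref{eq:average} and the last inequality, $X^*_1,\dots,X^*_t$ are positive. This contradicts $X_i^*=0$.

\paragraph{$\bullet$ There is no $t\in\{0,\dots,k\}$ with $\{1,\dots,t\}\subset L$ and $\{t+1,\dots,k\}\subset I(u)$.}
For $t=0$ this holds because $X\neq0$, and for $t=k$ because $v>0$ and $\sum_lh_l=0$. Suppose that it fails for a fixed $t$ with $1\leq t\leq d$, along a sequence $\varepsilon\to0$ with $u\to u^*$. Summing the $h_l$ gives
$$
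0<tv=-\sum_{s\geq t}\varepsilon^sm_s(u).
$$
Hence $v=O(\varepsilon^t)$ and $m_t(u^*)\leq0$. For $s<t$ we have $\varepsilon^sm_s(u)=v$, so $m_s(u^*)=0$. Therefore
$$
f_1(u^*)=\dots=f_{t-1}(u^*)=0,\qquad f_t(u^*)\leq0 .
$$
Since $X^*_{t+1}=\dots=X^*_k=0$, the last inequality gives $X^*_t=0$. This contradicts \eqref{eq:average}.

\medskip

Let $S_0=(e_1,\dots,e_k)$, which is also a frame. By the first property, \eqref{eq:outer} is a subfamily of
$$
c_1,\dots,c_\tau,\ e_\tau,\dots,e_k .
$$
The linear relations among these $k+1$ vectors form a plane. It is spanned by the positive relations of $S_{\tau-1}$ and $S_\tau$. Only the first of these involves $e_\tau$ and only the second involves $c_\tau$, so every non-negative relation is a non-negative combination of the two. A non-trivial one therefore involves every member of $S_{\tau-1}$ or every member of $S_\tau$. By the second property, \eqref{eq:outer} contains neither of these families, so it is pointed.

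\section{The certificates and the index}\label{app:certificates}

We prove Lemma~\ref{lem:certificates}. The frames $(a_j)$ and $(b_j)$ satisfy the same relation, with coefficients $q_j$. There is therefore a linear map $M_0$ with $M_0a_j=b_j$ for all $j\leq k$. It is a certificate, since $\max_jb_j(u)>0$ for $u\neq0$.

The set of certificates is convex. It is open because the pairs $(u,j)$ with $|u|=1$ and $j\in J(u)$ form a compact set. A certificate is invertible, since no non-zero $u$ annihilates its range. So $\det(-M)$ has the same sign for all certificates.

Let $\mA_j$ and $\mB_j$ be the columns of the positive matrices $\mA$ and $\mB$, and let $\alpha,\beta>0$ be the corresponding equilibrium payoffs. Column operations give
\begin{align*}
q_k\det\mA&=\det(\mA_1,\dots,\mA_d,\mA q)=\alpha\det(a_1,\dots,a_d,\one),\\
q_k\det\mB&=\det(\mB_1-\mB q,\dots,\mB_d-\mB q,\mB q)=\beta\det(b_1,\dots,b_d,\one).
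\end{align*}
The last equality holds because the first $d$ columns span $p^\perp$, which contains $\mB q-\beta\one$. Thus $\det\mA\,\det\mB$ has the sign of $\det M_0$. By \eqref{eq:index}, the index is $\operatorname{sign}\det(-M_0)$.

Now let $k\geq3$ and suppose that (i) fails. Write each $a\in V$ as $a=\sum_j\kappa_j(a)q_ja_j$. The vector $\kappa(a)$ is determined up to a multiple of $\one$, and it is non-constant if $a\neq0$. For $j\neq j'$ and $R\geq0$, the map
$$
a\longmapsto M_0a+R\,\big(\kappa_j(a)-\kappa_{j'}(a)\big)(b_j-b_{j'})
$$
is a certificate. Indeed, the added term sends $a_j$ to $R(b_j-b_{j'})/q_j$, sends $a_{j'}$ to $R(b_{j'}-b_j)/q_{j'}$, and sends the other members of the frame to zero. Letting $R\to\infty$, the failure of (i) gives
\begin{equation}\label{eq:compatible}
U_i(\omega)\text{ maximal and }\kappa_j(e_i)>\kappa_{j'}(e_i)
\quad\Longrightarrow\quad b_j(\omega)\geq b_{j'}(\omega).
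\end{equation}

Say that a strict ranking of $1,\dots,k$ agrees with row $i$ if it puts $j$ above $j'$ whenever $\kappa_j(e_i)>\kappa_{j'}(e_i)$. The vectors $b_j-b_k$, $j\leq d$, form a basis, so all $k!$ rankings occur as rankings of the numbers $b_j(\omega)$. By \eqref{eq:compatible}, each of them agrees with some row.

If the distinct values of $\kappa(e_i)$ have multiplicities $n_1,n_2,\dots$, then $n_1!\,n_2!\cdots$ rankings agree with row $i$. This is at most $(k-1)!$, with equality only when the multiplicities are $1$ and $k-1$. As there are $k$ rows, equality holds for every row, and no ranking agrees with two rows.

It follows that each $e_i$ is a non-zero multiple of some $a_j$. No two of the $e_i$ are parallel when $k\geq3$, so we can renumber the columns to have $a_i=\lambda_ie_i$. If $\lambda_i>0>\lambda_j$, a ranking with $i$ first and $j$ last agrees with both rows $i$ and $j$. Hence all the $\lambda_i$ have the same sign $s$.

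Now \eqref{eq:compatible} says that $i$ maximises $sb_i(\omega)$ whenever it maximises $U_i(\omega)$. So $b_i-b_j$ vanishes wherever $U_i$ and $U_j$ are both maximal, and this set contains an open part of the hyperplane $U_i=U_j$. Therefore
$$
s(b_i-b_j)=\mu_{ij}(U_i-U_j)\qquad\text{with }\mu_{ij}>0 .
$$
Adding these equations around any three indices shows that all the $\mu_{ij}$ are equal. Thus $J(u)$ is the set of $j$ that maximise $sU_j(u)$.

Finally, in this case the map defined by $Me_j=U_j-\frac1k\sum_iU_i$ is a certificate. It is invertible for every interior $p$, it depends continuously on $p$, and it equals $k\,\mathrm{Id}$ when $p$ is uniform. So $\det M>0$ and the index is $(-1)^{k-1}$, which proves (ii).

\end{document}
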